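# How Much Can Chain-of-Thought Help: A Square-Root Law for Aligned Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Dong and Lei (2026) model Chain-of-Thought (CoT) reasoning as a $T$-step Markov chain. When all steps share one kernel and greedy decoding reaches the most likely final state, their sample bound carries a factor $1/T$. That bound uses the per-step margin, while their bound for direct inference uses the end-to-end margin. We determine the gain of CoT when both methods are measured at the same end-to-end margin. For small margins and large state spaces, it is $\sqrt T$ up to a factor $\log^2T$. We construct tasks that rule out a larger gain for every learner, and we give a learner that attains it with no mixing assumption and no lower bound on the per-step margin. If either the shared kernel or the consistency of greedy decoding is dropped, the gain is a constant. For small end-to-end margins, we also determine when the $1/T$ term of Wang et al. is optimal.

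## 1 Introduction

A CoT demonstration shows every intermediate state of a computation, and a direct demonstration shows only its two ends. Wang, Dong and Lei (2026), henceforth WDL, compare the two in a finite Markov model where the task is to name the most likely final state for every input. Apart from coverage terms and logarithms, they show that $1/\Delta_Q^2$ direct demonstrations suffice, where $\Delta_Q$ is the end-to-end margin. They also show that $1/(T\Delta_P^2)$ CoT demonstrations suffice, where $\Delta_P$ is the per-step margin. The second bound assumes that the steps share a kernel (*alignment*) and that the greedy path ends at the right answer (*consistency*).

These bounds do not determine how much CoT helps. They come without lower bounds, and they involve different margins. A single near-tie between two intermediate steps makes the CoT bound arbitrarily large, even when the final answer is clear. We therefore ask:

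> *At a given end-to-end margin, by what factor can full trajectories reduce the number of demonstrations?*

Let $\varepsilon$ be a lower bound on $\Delta_Q$. The table gives the minimax sample complexity, omitting a common coverage factor.

| Demonstrations | Tasks | Sample complexity |
|---|---|---|
| Direct | aligned and consistent | $1/\varepsilon^2$ |
| CoT | consistent only | $1/\varepsilon^2$ |
| CoT | aligned only | $1/\varepsilon^2$ |
| CoT | aligned and consistent | $1+1/(\sqrt T\varepsilon^2)$, up to $\log^2T$ |

We make three contributions.

1. **A square-root lower bound.** We construct tasks that satisfy all assumptions of WDL's homogeneous theorem and limit the gain of any learner to $O(\sqrt T)$.
2. **A matching learner.** It uses near-greedy paths to shortlist answers and renewal estimates to choose among them. When per-step margins are small, it improves the better of WDL's two bounds by a factor of up to $\sqrt T/\log^2T$.
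3. **The range in which counting is optimal.** For $\Delta_Q\lesssim T^{-1/2}$, the term $1/(T\Delta_P^2)$ cannot be improved when $\Delta_P\ge\Delta_QT^{-1/4}$. Below this threshold, the sample complexity grows by at most a further factor $O(\log^2T)$.

## 2 Related Works

**Statistical accounts of CoT.** The model, the consistency assumption and the upper bounds that we compare against are due to WDL. Joshi et al. (2025), Hanneke et al. (2026) and Li (2026) study PAC learning of deterministic autoregressive generators. Doron-Arad et al. (2026) compare CoT and end-to-end supervision for stochastic generators under KL loss. One of their lower bounds hides information in transitions of probability about $1/T$, a device that we also use. These works do not consider the consistency assumption, which is the source of the exponent $1/2$ here.

**Pooling transitions across trajectories.** Cheikhi and Russo (2023) characterize the asymptotic advantage of temporal difference learning over Monte Carlo. They show that it can vanish, and that differences of values can be easier to estimate than the values themselves. Mou and Qian (2024) give finite-sample guarantees. Our learner rebuilds trajectories from observed transitions, as do Fonteneau et al. (2010), through the array representation of Billingsley (1961). It uses excursions from a single state, as does the loop estimator of Dai and Walter (2021). Our contribution is a worst-case gain with no hitting, crossing or mixing time in the hypotheses.

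**Probabilistic tools.** Lemma A.3 is a weighted analogue of the bound on degree sums along shortest paths, used for cover times by Kahn et al. (1989). Lemma A.4 uses coalescing renewal processes, as in Hammond and Sheffield (2013). Alexander and Berger (2016) use intersections of renewal processes to bound increments of renewal sequences with regularly varying step laws.

## 3 Markovian Modeling

An aligned task consists of a kernel $P$ on a finite set $[k]$ and a stationary distribution $\pi$. A demonstration is a path $x_0,\dots,x_T$ of the chain with $x_0\sim\pi$. This is the most favorable start in WDL's theorem: in their notation, $\chi_0=0$ and $r=1$.

A CoT learner sees $n$ independent paths, and a direct learner sees only the pairs $(x_0,x_T)$. With $Q=P^T$, the learner must output
$$j^*(i)=\arg\max_jQ(i,j)\qquad\text{for every }i\in[k].$$
The *margin* of a kernel is the smallest difference, over its rows, between the two largest entries of a row. In a misaligned task, step $t$ has its own kernel $P^{(t)}$ preserving $\pi$, and $Q=P^{(1)}\cdots P^{(T)}$.

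The *sample complexity* of a class of tasks is the least $n$ for which some learner succeeds with probability at least $1-\delta$ on every task in the class. The learner knows the state set and the parameters of the class, and is otherwise unrestricted. Throughout, $T\ge2$ and $\delta\le1/2$. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants.

## 4 Theoretical Analysis

### 4.1 Direct Inference

We use the following assumptions from WDL.

**Assumption 4.1 (Coverage and end-to-end margin).** We have $\min_x\pi(x)\ge q>0$, and $Q$ has margin at least $\varepsilon>0$.

**Assumption 4.2 (Consistency).** Every row $P(x,\cdot)$ has a unique largest entry, at $I(x)$, and the $T$-fold iterate satisfies $I^T(i)=j^*(i)$ for all $i$. For a misaligned task, $I^T$ is replaced by the composition of the $T$ greedy maps.

Assumption 4.1 implies $k\le1/q$. Put $L=\log(1/(q\delta))$. We first record the baseline.

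**Theorem 4.1 (Baseline).** *Let $q,\varepsilon\le c$. Under Assumption 4.1, the sample complexity is $\Theta\big(L/(q\varepsilon^2)\big)$ for each of the following:*

1. *direct learning of aligned, consistent tasks;*
2. *CoT learning of consistent tasks that may be misaligned;*
3. *CoT learning of aligned tasks that may be inconsistent.*

Thus neither alignment nor consistency alone makes trajectories useful in the worst case.

### 4.2 Chain of Thought

Let $n_{\rm CoT}(\varepsilon,\Delta)$ be the CoT sample complexity of aligned tasks that satisfy Assumptions 4.1 and 4.2 and whose kernel $P$ has margin at least $\Delta\ge0$. We read $1/0$ as $\infty$.

**Theorem 4.2 (Lower bound).** *Let $T\ge10^4$, $q\le c/T$ and $\varepsilon,\Delta\le c$. If $\Delta\le\varepsilon/\sqrt T$ or $\varepsilon\le c/\sqrt T$, then*
$$n_{\rm CoT}(\varepsilon,\Delta)\ \gtrsim\ \frac Lq\left(1+\min\left\{\frac1{T\Delta^2},\ \frac1{\sqrt T\,\varepsilon^2}\right\}\right).$$
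*The bound holds even for kernels with all entries positive.*

**Theorem 4.3 (Matching upper bound).** *For all values of the parameters,*
$$n_{\rm CoT}(\varepsilon,\Delta)\ \lesssim\ \frac{\log(T/(q\delta))}q\left(1+\min\left\{\frac1{T\Delta^2},\ \frac{\log^2T}{\sqrt T\,\varepsilon^2}\right\}\right).$$

In the range of Theorem 4.2, the two leading logarithms are comparable. Taking $\Delta=0$ gives our main conclusion.

**Corollary 4.4 (Square-root law).** *Let $T\ge10^4$, $q\le c/T$ and $\varepsilon\le c$. On aligned tasks satisfying Assumptions 4.1 and 4.2, the direct and CoT sample complexities satisfy*
$$\frac{\min\{\sqrt T,\varepsilon^{-2}\}}{\log^2T}\ \lesssim\ \frac{n_{\rm direct}}{n_{\rm CoT}}\ \lesssim\ \min\{\sqrt T,\varepsilon^{-2}\}.$$

**Remark 4.5.** Positive kernels have a positive pseudo-spectral gap, so our hard tasks satisfy the hypotheses of WDL's homogeneous theorem. The lower bound $L/q$ holds for every $T$ (Appendix B.2). Hence the coverage term in their theorem, which is displayed as tending to zero with $T$, must also depend on that gap, as it does in their Lemma 5.2.

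## 5 Proof Sketch

**The lower bound.** A trajectory carries little information about a transition that it takes only $O(1)$ times. We therefore let the answer depend on a slow leak from a pool of states into one of two hubs. Consistency requires the leak to be a greedy edge, so it must be the largest entry of its row.

With a pool of $\kappa$ states, an entry of order $1/\kappa$ can be the largest in its row, and that row can be visited a fraction $1/\kappa$ of the time. The leak is then taken about $T/\kappa^2$ times per trajectory, so we choose $\kappa\approx\sqrt T$. The construction has mass about $q\sqrt T$, and about $1/\varepsilon^2$ trajectories must start inside it.

**The upper bound.** Fix an input $i$. Let $g$ be the expected number of returns to $i$ in about $T$ steps, divided by $\pi(i)/q$. From $N/q$ demonstrations we can assemble about $NT/g$ independent paths starting at $i$. If $g\lesssim\sqrt T$, this already gives the claimed gain.

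If $g\gg\sqrt T$, every near-greedy path from $i$ stays within resistance $O(T/g)$ of $i$ (Lemma A.3). By consistency, the answer is the endpoint of such a path. It remains to compare these endpoints.

The chain may be nearly periodic, so states that are close in resistance can have very different probabilities at time $T$. We show that endpoints of near-greedy paths *of equal length* have nearly the same phase (Lemma A.5). Their probabilities are then multiples of one common number, up to small remainders. The multipliers and the remainders can be estimated accurately, and an upper confidence bound suffices for the common number.

## 6 Conclusion and Discussions

At a fixed small end-to-end margin, the minimax gain of CoT over direct inference is $\sqrt T$ up to logarithms. In WDL, consistency serves to justify greedy decoding. Our results show that it also has statistical value, because it limits how rarely the decisive transitions can occur.

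**Future directions.** A factor $\log^2T$ separates our bounds. The joint dependence on both margins is open when $\varepsilon\gg T^{-1/2}$ and $\Delta\gg\varepsilon/\sqrt T$. Our hard tasks have $k\asymp1/q\gtrsim T$ states, and we do not determine the gain on smaller state spaces.

## References

- K. Alexander and Q. Berger (2016). Local asymptotics for the first intersection of two independent renewals. arXiv:1603.05531.
- P. Billingsley (1961). Statistical methods in Markov chains. *Ann. Math. Statist.* 32.
- J. Bretagnolle and C. Huber (1979). Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47.
- D. Cheikhi and D. Russo (2023). On the statistical benefits of temporal difference learning. arXiv:2301.13289.
- F. Dai and M. Walter (2021). Loop estimator for discounted values in Markov reward processes. arXiv:2002.06299.
- I. Doron-Arad, I. Mehalel and E. Mossel (2026). Stochastic autoregressive learning. arXiv:2608.07224.
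- R. Fonteneau, S. Murphy, L. Wehenkel and D. Ernst (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.
- A. Hammond and S. Sheffield (2013). Power law Pólya's urn and fractional Brownian motion. *Probab. Theory Related Fields* 157.
- S. Hanneke, I. Mehalel and S. Moran (2026). Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013.
- K. Joag-Dev and F. Proschan (1983). Negative association of random variables with applications. *Ann. Statist.* 11.
- N. Joshi et al. (2025). A theory of learning with autoregressive chain of thought. *COLT*.
- J. Kahn, N. Linial, N. Nisan and M. Saks (1989). On the cover time of random walks on graphs. *J. Theoret. Probab.* 2.
- Z. Li (2026). The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423.
- W. Mou and J. Qian (2024). Temporal difference learning adapts to incomplete coverage: an oracle inequality over subgraphs. arXiv:2411.09731.
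- Z. Wang, Y. Dong and Q. Lei (2026). When does chain-of-thought help: a Markovian perspective. arXiv:2603.00306.

## Appendix A. Preliminaries and Core Lemmas

### A.1 Testing many blocks

**Lemma A.1.** *Consider two tasks on the same states, indexed by $\sigma=\pm1$, whose answers differ at some input. Let $\mathrm{KL}$ be the divergence between their laws of one demonstration. Take $J\ge2$ disjoint copies, each of mass $1/J$, with independent uniform signs. If*
$$n<\frac{J\log(J/(8\delta))}{2\min\{1,\mathrm{KL}\}},$$
*then the optimal probability of answering all inputs correctly is less than $1-\delta$.*

*Proof.* Correct answers determine all the signs. Given the numbers $n_1,\dots,n_J$ of demonstrations in the copies, the $J$ testing problems are independent. By the Bretagnolle–Huber inequality, problem $b$ has Bayes error at least $\frac14e^{-n_b\mathrm{KL}}$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So the expectation of a product of nonnegative increasing functions of the separate counts is at most the product of the expectations. The success probability is therefore at most
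$$\Big(1-\tfrac14\mathbb Ee^{-n_1\mathrm{KL}}\Big)^J\le\exp\Big(-\tfrac J4e^{-2n\min\{1,\mathrm{KL}\}/J}\Big)<e^{-2\delta}\le1-\delta.$$
Here we used $\mathbb Ee^{-n_1\mathrm{KL}}=(1-(1-e^{-\mathrm{KL}})/J)^n$. ∎

### A.2 The killed chain

The rest of this appendix concerns one aligned task. Put $w=\pi/q\ge1$ and $\lambda=1-1/T$. The *killed chain* $(X_t)$ dies with probability $1/T$ before each step. Define
$$K(x,y)=\frac1{w(y)}\sum_{t\ge0}\lambda^tP^t(x,y),\qquad R(x,y)=K(x,x)+K(y,y)-K(x,y)-K(y,x).$$
We have $K(x,y)=\Pr_x(\text{hit }y)K(y,y)$, and time reversal transposes $K$. Together with stationarity, this gives
$$K(x,y)\le\min\{K(x,x),K(y,y)\},\qquad\sum_xw(x)K(x,y)=T.\tag{1}$$
In particular, the four values of $K$ in the definition of $R(x,y)$ differ from one another by at most $R(x,y)$.

Let $K^j$ be the same kernel for the chain that is also killed on reaching $j$. The first part of (1) holds for $K^j$ by the same argument. Thus, for $x,y\ne j$,
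$$K^j(x,y)\le K^j(x,x)=K(x,x)-\frac{K(x,j)K(j,x)}{K(j,j)}\le R(x,j).\tag{2}$$
The slack in the last inequality is $(K(j,j)-K(x,j))(K(j,j)-K(j,x))/K(j,j)\ge0$.

**Lemma A.2 (Visit counts).** *Let $Y$ be the total number of visits to $x$ by finitely many independent runs of the killed chain, each possibly stopped at a stopping time. Then $\Pr(Y\ge4\mathbb EY+NT)\le e^{-N/4}$ for all $N>0$.*

*Proof.* Put $\theta=1/(4T)$. For one run with visit count $Y'$, write $e^{\theta Y'}-1$ as the sum, over its visits, of $(e^\theta-1)e^{\theta Z}$, where $Z$ counts the later visits. Given the past, $Z$ is at most the remaining lifetime, so $e^{\theta Z}$ has conditional mean at most $(1-\lambda)/(1-\lambda e^\theta)\le2$. Hence $\mathbb Ee^{\theta Y'}\le1+4\theta\,\mathbb EY'$. Multiply over the runs and apply Markov's inequality. ∎

### A.3 Near-greedy paths are trapped

Let $p^*(x)=\max_yP(x,y)$. Call an edge $(x,y)$ *strong* if $P(x,y)\ge p^*(x)/4$. Fix an input $i$, and let $\mathcal C$ be the set of states reachable from $i$ along strong edges, including $i$. For the rest of Appendix A, assume
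$$g:=K(i,i)\ge C_1\sqrt T,\qquad\text{and put }m=4T/g.\tag{3}$$
Here $C_1$ is a large absolute constant, and the implied constants in this appendix do not depend on it. Since $g\le T$, we have $T\ge C_1^2$ and $4\le m\le\sqrt T$. Also $m\le4g/C_1^2$.

**Lemma A.3 (Trapping).** *For all $x,y\in\mathcal C$,*
$$p^*(x)\ge\frac1{2m},\qquad R(x,y)\le2048m,\qquad\frac g2\le K(x,y)\le2g.$$

*Proof.* Let $\Omega=\{x:K(x,i)\ge g/4\}$. By (1), $|\Omega|\le m$. For a real function $f$, put
$$e(x)^2=\sum_yP(x,y)(f(x)-f(y))^2,\qquad\mathcal E(f)=\sum_xe(x)^2.$$
Suppose that $i=x_0,\dots,x_r$ is a strong path with $P(x_t,\Omega)\ge1/2$ for all $t<r$. We claim that
$$(f(i)-f(x_r))^2\le128\,m\,\mathcal E(f).\tag{4}$$

For $x=x_t$ with $t<r$, consider the closed interval with center $f(x)$ and radius $2e(x)/\sqrt{p^*(x)}$. It contains $f(x_{t+1})$ because the edge is strong. By Chebyshev's inequality, it contains $f(y)$ with probability at least $3/4$ for $y\sim P(x,\cdot)$. It therefore contains the values of at least $1/(4p^*(x))$ states of $\Omega$.

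These intervals cover the segment between $f(i)$ and $f(x_r)$. In a minimal subcover, no point lies in three intervals, so $\sum1/p^*(x)\le8m$ over the subcover. The segment has length at most $\sum4e(x)/\sqrt{p^*(x)}$, and Cauchy–Schwarz gives (4).

Now take $f=K(\cdot,x)-K(\cdot,y)$. Then $f-\lambda Pf=\mathbf 1_x/w(x)-\mathbf 1_y/w(y)$, so by stationarity
$$R(x,y)=f(x)-f(y)=\langle f,f-\lambda Pf\rangle_w\ge\frac\lambda2\sum_zw(z)e(z)^2\ge\frac{\mathcal E(f)}4.\tag{5}$$
For the pair $(i,x_r)$, (4) and (5) give $R(i,x_r)\le512m$. Hence $K(x_r,i)\ge0.9g$. Conditioning on the first step gives
$$K(x_r,i)\le1+gP(x_r,\Omega)+g/4,$$
so $P(x_r,\Omega)\ge1/2$ as well.

By induction, $P(x,\Omega)\ge1/2$ and (4) hold throughout $\mathcal C$. The first fact gives $p^*(x)\ge1/(2m)$. The second gives $(f(x)-f(y))^2\le512m\,\mathcal E(f)$, and then (5) bounds $R(x,y)$. Finally, $|K(x,y)-g|\le R(x,y)+R(i,x)\le g/2$. ∎

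### A.4 Paths of equal length have nearly equal phase

Let $j$ be the endpoint of a strong path of length $T$ from $i$, and put $\omega=w(j)$. An *excursion* is a run of the killed chain from $j$ until its first return to $j$. Its length is $\ell$, with $\ell=\infty$ if it dies first. Define sequences, equal to zero for $t<0$, by
$$\phi_t=\Pr(\ell=t),\qquad u_t=\lambda^tP^t(j,j),\qquad a_y(t)=\Pr_j(X_t=y,\ t<\ell).$$
Then $u$ is the renewal sequence of $\phi$, and $\lambda^tP^t(j,y)=(u*a_y)(t)$. Consequently,
$$G:=\sum_tu_t=\omega K(j,j)\asymp\omega g,\qquad\rho_y:=\sum_ta_y(t)=\frac{w(y)K(j,y)}{\omega K(j,j)}\le\frac{w(y)}\omega.\tag{6}$$
For $s\in\mathbb Z$, put
$$\Gamma(s)=\sum_tu_tu_{t-s},\qquad D(s)=\Gamma(0)-\Gamma(s)=\frac12\sum_t(u_t-u_{t-s})^2,$$
and set $D(\infty)=\Gamma(0)$. The function $D$ is even, and $0\le D\le\Gamma(0)\le G\le T$.

**Lemma A.4 (Shift metric).** *We have $D(s+s')\le D(s)+D(s')$ for all $s,s'\in\mathbb Z$, and $\mathbb ED(\ell)=1$.*

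*Proof.* Give each integer $t$ a pointer to $t+\ell_t$, where the $\ell_t$ are independent copies of $\ell$. An infinite pointer ends the orbit. Write $s\sim s'$ if the forward orbits of $s$ and $s'$ share an integer. Orbits coincide after they meet, so this is an equivalence relation.

Until they meet, the orbits of $0$ and $s$ use different pointers. They therefore meet with the same probability as two independent renewal processes started at $0$ and $s$. Those processes have $\Gamma(s)$ common points in expectation. Restarting them at their first common point gives $\Gamma(s)=\Pr(0\sim s)\Gamma(0)$. Thus $D(s)=\Gamma(0)\Pr(0\not\sim s)$, which is subadditive by transitivity and translation invariance.

Finally, $\phi*u=u-\mathbf 1_0$, so $\mathbb ED(\ell)=\Gamma(0)-\langle u,\phi*u\rangle=u_0=1$. ∎

**Lemma A.5 (Phase).** *Let $y$ also be the endpoint of a strong path of length $T$ from $i$, and suppose $w(y)\le2\omega$. Then*
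$$\sum_ta_y(t)D(t)\lesssim\omega\sqrt T\log T.$$

*Proof.* Since $a_j=\mathbf 1_0$, we may assume $y\ne j$.

*(Strong edges are traversed often.)* Let $(x,x')$ be a strong edge with $x\in\mathcal C$, and put $\psi=w(x)P(x,x')\ge1/(8m)$. By (6) and Lemma A.3, an excursion traverses this edge $\lambda\rho_xP(x,x')\gtrsim\psi/\omega$ times in expectation. Given at least one traversal, the expected number is at most $1+\psi R(x,j)\lesssim m\psi$. This follows from (2) if $x\ne j$, and is trivial if $x=j$.

So the edge is traversed with probability greater than $6/H$, where $H=C\omega m\ge1$ for a suitable $C$. For large $C_1$ we have $H<G$.

Let $\tau$ be the least integer with $G_\tau:=\sum_{t\le\tau}u_t\ge H$. Then $G_\tau\le H+1$. The identity $\sum_{t\le\tau}u_t\Pr(\ell>\tau-t)=1$ gives $\Pr(\ell>\tau)\le1/H$.

*(Assigning phases.)* Call a length $s\ge0$ *regular* if $s\le\tau$ and $D(s)\le H$. By Lemma A.4, $\ell$ is irregular with probability at most $2/H$. Let $\beta_x$ be the hitting time of $j$ from $x$ in the killed chain, with $\beta_j=0$. Call a pair $(x,t)$, with $t\ge0$, *regular* if $t+\beta_x$ is regular with probability at least $2/3$. The pair $(j,0)$ is regular.

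If an excursion is at $x$ at a time $1\le t\le\ell$, its length has the conditional law of $t+\beta_x$. By stopping at the first irregular pair, we see that an excursion, including its endpoint, meets such a pair with probability at most $6/H$. Hence every strong edge $(x,x')$ in $\mathcal C$ has a time $t$ for which both $(x,t)$ and $(x',t+1)$ are regular.

For each $x\in\mathcal C$, fix a regular pair $(x,\alpha_x)$, with $\alpha_j=0$. Then $0\le\alpha_x\le\tau$. If $(x,t)$ and $(x,t')$ are both regular, a single value of $\beta_x$ makes both lengths regular, so $D(t-t')\le2H$. Therefore
$$D(\alpha_{x'}-\alpha_x-1)\le4H\quad\text{for every strong edge }(x,x')\text{ in }\mathcal C.$$
Let $(x_t)$ and $(x'_t)$ be the strong paths of length $T$ from $i$ to $j$ and to $y$, and put $s_t=\alpha_{x'_t}-\alpha_{x_t}$. Then
$$s_0=0,\qquad s_T=\alpha_y,\qquad|s_t|\le\tau,\qquad|D(s_{t+1})-D(s_t)|\le8H.\tag{7}$$

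*(Many shifts have small $D$.)* Let $S_b=\ell_1+\dots+\ell_b$ be a renewal process. Bound $D$ at each renewal point by the sum of $D$ over the preceding increments. The increment $\ell_b$ contributes to points in $[0,\tau]$ only if $S_{b-1}\le\tau$, and then to at most $G_\tau$ such points in conditional expectation. Thus
$$\sum_{t\le\tau}u_tD(t)\le\sum_{b\ge1}\Pr(S_{b-1}\le\tau)\,\mathbb ED(\ell)\,G_\tau=G_\tau^2.$$
Since $u_t\le1$ and $2G_\tau\le4H$, Markov's inequality shows that $W=\{0\le t\le\tau:D(t)\le4H\}$ has at least $H/2$ elements.

*(Packing.)* Put $\Lambda=D(\alpha_y)$. We claim that $\Lambda^2\lesssim GH$. This is clear if $\Lambda<72H$, so assume otherwise.

For each integer $1\le b\le\Lambda/(60H)$, (7) provides some $s_t$ with $20bH\le D(s_t)\le(20b+8)H$. On the translate $s_t+W$, the values of $D$ lie in $[(20b-4)H,(20b+12)H]$. These translates are therefore disjoint. Together they contain at least $\Lambda/240$ integers in $[-\tau,2\tau]$. At each of these, $D\le\Lambda/2$, and so $\Gamma\ge\Lambda/2$ because $\Gamma(0)\ge\Lambda$.

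On the other hand, any $\tau+1$ consecutive terms of $u$ sum to at most $G_\tau$, by restarting at the first renewal among them. Hence
$$\frac{\Lambda^2}{480}\le\sum_{s=-\tau}^{2\tau}\Gamma(s)\le3GG_\tau,$$
which proves the claim. Since $GH\asymp\omega^2gm=4\omega^2T$, we obtain $D(\alpha_y)\lesssim\omega\sqrt T$.

*(Other visit times.)* Suppose an excursion is at $y$ at a time $t$ with $D(t-\alpha_y)>H+h$. Since $(y,\alpha_y)$ is regular, $D(\ell)>h$ with conditional probability at least $2/3$. So such a visit occurs with probability at most $3/(2h)$. By (2), the expected number of such visits is $O(w(y)m/h)=O(H/h)$.

Integrating over $H\le h\le T$ and using $\rho_y\le2$ gives $\sum_ta_y(t)D(t-\alpha_y)\lesssim H\log T$. The lemma follows from subadditivity and $H\lesssim\omega\sqrt T$. ∎

### A.5 Consequences for the probabilities at time $T$

Keep $j$ and $y$ as in Lemma A.5. Let
$$b_t=\Pr(\beta_i=t),\qquad r_y=\Pr_i(X_T=y,\ \beta_i>T),\qquad v_y=\lambda^TQ(i,y).$$
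Write $B,\Phi,U,A_y$ for the generating functions of $b,\phi,u,a_y$, and put $E_y=A_y-\rho_y$. Then $U=1/(1-\Phi)$. Splitting a path at its first and last visits to $j$ gives
$$v_y=\rho_yv_j+F_y,\qquad F_y:=[z^T](BUE_y)+r_y.\tag{8}$$
Below, $\int$ denotes the average over $|z|=1$.

**Lemma A.6.** *We have*
$$\int|U|\lesssim\log T,\qquad\int|E_y|^2|U|^2\lesssim\omega\sqrt T\log T,\qquad|F_y|\lesssim\Psi:=\frac{\sqrt T\log^2T}g.$$

*Proof.* The first bound is the classical Kolmogorov argument. We have $\operatorname{Re}U>0$ on the closed disc and $U(0)=1$. So for $0<\theta<1$,
$$\cos(\pi\theta/2)\int|U|^\theta\le\int\operatorname{Re}U^\theta=1.$$
Take $\theta=1-1/\log T$ and use $|U|\le T$.

By Parseval, $\int|1-z^t|^2|U|^2=2D(t)$. Since $|E_y|\le\sum_ta_y(t)|1-z^t|$ and $\rho_y\le2$, Cauchy–Schwarz and Lemma A.5 give the second bound.

For the third, doubling the angle of $z^t$ until its absolute value lies in $[\pi/2,\pi]$ shows that
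$$|1-z^t|\lesssim\frac1T+\sum_{0\le r\le\log_2T}2^{-r}\big|1-z^{2^rt}\big|^2.$$
We have $D(2^rt)\le2^rD(t)$ and $\int|U|^2\le T$, so $\int|1-z^t||U|^2\lesssim1+D(t)\log T$. By Lemma A.5,
$$\int|E_y||U|^2\lesssim\omega\sqrt T\log^2T.\tag{9}$$

Since $\pi>0$, the states $i,j,y$ lie in one recurrent class. Without killing, the sequences $b,\phi,a_y$ would therefore sum to $1$, $1$ and $w(y)/\omega$. Killing multiplies the $t$-th term by $\lambda^t$, and $t\lambda^t\le T(1-\lambda^t)$. Using $\sum_tb_t=K(i,j)/K(j,j)$, $\sum_t\phi_t=1-1/G$, (6) and Lemma A.3, we get
$$\sum_ttb_t\lesssim\frac{Tm}g,\qquad\sum_tta_y(t)\lesssim\frac{Tm}g,\qquad\sum_tt\phi_t\le\frac TG,\qquad r_y\le\frac{1-\sum_tb_t}{1-\lambda^T}\lesssim\frac mg.$$
Now differentiate:
$$T\,[z^T](BUE_y)=[z^{T-1}]\big(B'UE_y+BUA_y'+B\Phi'U^2E_y\big).$$
The first two terms contribute $O(Tm/g)$, because $u_t\le1$ and the coefficients of $B$ and $E_y$ have bounded $\ell^1$ norm. By (9), the third contributes $O\big((T/G)\,\omega\sqrt T\log^2T\big)$. Divide by $T$, and use $m\le\sqrt T$ and $G\asymp\omega g$. ∎

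## Appendix B. Proofs of the Main Theorems

### B.1 Proof of Theorem 4.1 (Baseline)

WDL's Theorem 4.1 states that $O(\log(k/\delta)/(q\varepsilon^2))$ endpoint pairs suffice when every input has probability at least $q$ and $Q$ has margin at least $\varepsilon$. This gives all three upper bounds.

For the lower bounds, we apply Lemma A.1 with $J=\lfloor1/(5q)\rfloor$ to the following blocks. Each has stationary masses at least $1/5$ and $\mathrm{KL}\lesssim\varepsilon^2$.

1. Take two states, with both rows of $P$ equal to $\pi_\sigma=\big(\frac{1+\sigma\varepsilon}2,\frac{1-\sigma\varepsilon}2\big)$. The task is consistent and has margin $\varepsilon$. An endpoint pair consists of two independent draws from $\pi_\sigma$.
2. Use that kernel at the first step and the identity afterwards. A whole path again contains only two draws from $\pi_\sigma$.
3. Take $\pi_\sigma=\big(\frac15,\frac25(1+2\sigma\varepsilon),\frac25(1-2\sigma\varepsilon)\big)$ and $P=(1-\theta)\mathrm{Id}+\theta\mathbf 1\pi_\sigma$, where $(1-\theta)^T=1/10$. Then $Q=\frac1{10}\mathrm{Id}+\frac9{10}\mathbf 1\pi_\sigma$ has margin at least $\varepsilon$, and the answer at the first state determines $\sigma$. By convexity, $\mathrm{KL}\le(1+T\theta)\mathrm{KL}(\pi_+\|\pi_-)$, and $T\theta\le\log10$. ∎

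### B.2 Proof of Theorem 4.2 (Lower bound)

*(The coverage term.)* Use two states with both rows equal to $(\frac12+\frac\sigma4,\frac12-\frac\sigma4)$. This task is consistent, and both margins are $1/2$. Lemma A.1 with $J=\lfloor1/(4q)\rfloor$ gives $n\gtrsim L/q$, for every $T$ and every $q\le c$.

*(The main block.)* Put $\kappa=\lceil\sqrt T\rceil$ and $p=1/\kappa$, and let $0<\eta\le1/100$ and $0<d\le p$. The states are a pool $O$ of size $\kappa$, a switch $s$, two exits $x_\pm$ and two hubs $h_\pm$. For signs $\sigma,\tau,\upsilon$, the transitions are as follows. In every row, the remaining probability is spread uniformly over $O$.

| From | To | Probability |
|---|---|---|
| $o\in O$ | $s$ | $2p$ |
| $s$ | $x_\tau$ | $(1+\sigma\tau d)/2$ |
| $x_\tau$ | $h_\upsilon$ | $e_{\tau\upsilon}$ |
| $h_\upsilon$ | $h_\upsilon$ | $1-p^2$ |

We use two designs for the exits:
$$\text{shared: }e_{\tau\upsilon}=3p(1+\sigma\upsilon\eta),\qquad\text{separate: }e_{\tau\upsilon}=\mathbf 1\{\tau=\upsilon\}\,6p\,\frac{1+\sigma\upsilon\eta}{1+\sigma\upsilon d}.$$
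In the separate design we also require $\eta\le p/2$. Both designs satisfy
$$P^2(s,h_\upsilon)=3p(1+\sigma\upsilon\eta).\tag{10}$$
The stationary masses of $o,s,x_\tau,h_\upsilon$ are, respectively,
$$1,\qquad2,\qquad1+\sigma\tau d,\qquad6\kappa(1+\sigma\upsilon\eta),$$
each divided by $13\kappa+4$. All of them are at least $1/(14\kappa)$.

*(Greedy paths.)* Every transition into a given pool state has probability at most $p$. So the greedy map sends $o\to s\to x_\sigma\to h_\sigma$ and fixes both hubs. It sends $x_{-\sigma}$ to $h_\sigma$ in the shared design, and to $h_{-\sigma}$ in the separate design. The margin of $P$ is at least $\min\{d,6p\eta\}$ in the shared design, and at least $d$ in the separate design.

*(Consistency and the end-to-end margin.)* Start the chain in $O\cup\{s\}$, or at an exit in the shared design. By (10), the sequence of types (pool, switch, exit, hub) is a Markov chain. Given that sequence, each stay in a hub is at $h_\upsilon$ with probability $(1+\sigma\upsilon\eta)/2$. Hence, for such a start $i$,
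$$P^t(i,h_\upsilon)=\theta_t\,\frac{1+\sigma\upsilon\eta}2,\tag{11}$$
where $\theta_t$ is the probability of being in a hub at time $t$.

From any other type, the type chain enters a hub within five steps with probability at least $12p^2$. So for $t\in\{T-1,T\}$, it has entered a hub by time $t$ with probability at least $1/2$. It then stays until time $t$ with probability at least $(1-p^2)^T\ge1/4$. Thus $\theta_t\ge1/8$, and $h_\sigma$ leads $h_{-\sigma}$ by at least $\eta/8$.

From a hub $h_\upsilon$, the chain stays for $T$ steps with probability at least $1/4$. If it leaves, it enters $O$ and (11) applies. So $h_\upsilon$ leads the other hub by at least $1/4-\eta$ at all times up to $T$.

From an exit $x_\tau$ in the separate design, conditioning on the first step shows that $h_\tau$ leads the other hub at time $T$ by at least
$$5p(1/4-\eta)-\eta\ge p-\eta\ge\eta.$$

In every case, the leading hub has probability at least $1/17$ at time $T$, while each state other than a hub has probability at most $2p\le1/50$. The leading hub is always the greedy endpoint. So the block is consistent and $Q$ has margin at least $\eta/8$. The answer at $s$ determines $\sigma$.

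*(Information.)* We bound each KL divergence between the two signs by the $\chi^2$ divergence. The initial law contributes $O(\eta^2+pd^2)$. Only the rows of $s$ and $x_\pm$ depend on $\sigma$, and these states have stationary mass $O(p)$. The row of $s$ has divergence $O(d^2)$, and the rows of $x_\pm$ have divergence $O(p(\eta^2+d^2))$. By the chain rule, a full trajectory has
$$\mathrm{KL}\lesssim\eta^2+Tp\,d^2+Tp^2(\eta^2+d^2)\lesssim\eta^2+\sqrt T\,d^2.$$
Take $J=\lfloor1/(14\kappa q)\rfloor$ copies. Since $q\le c/T$, we have $J\ge8/\sqrt q$, and so $\log(J/(8\delta))\ge L/2$. Lemma A.1 gives
$$n\gtrsim\frac L{q\,(\sqrt T\eta^2+Td^2)}.\tag{12}$$

*(Parameters.)* Put $\eta=16\varepsilon$.

- If $\Delta\le\varepsilon/\sqrt T$, use the shared design with $d=\eta p$.
- If $\varepsilon\le c/\sqrt T$ and $\Delta\le p/2$, use the separate design with $d=\max\{2\Delta,\eta p\}$.

In both cases, the margins of $Q$ and $P$ are at least $2\varepsilon$ and $2\Delta$, and (12) gives $n\gtrsim L/\big(q(\sqrt T\varepsilon^2+T\Delta^2)\big)$. If $\Delta>p/2$, then $1/(T\Delta^2)\lesssim1$ and the coverage term suffices. Combining these bounds with the coverage term proves the inequality.

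*(Positive kernels.)* Replace each kernel on the union of the blocks by $(1-\xi)P+\xi\mathbf 1\pi$. This preserves $\pi$. For small $\xi>0$, it also preserves consistency and keeps the margins at least $\varepsilon$ and $\Delta$. For fixed $n$, the optimal success probability in Lemma A.1 is continuous in $\xi$, so it stays below $1-\delta$. ∎

### B.3 Proof of Theorem 4.3 (Matching upper bound)

Put $\iota=\log(T/(q\delta))$. "With high probability" means with probability at least $1-e^{-A\iota}$, where $A$ can be made any absolute constant by enlarging the other constants. We use $O(k^2)$ such events and $k\le1/q$, so they hold together with probability at least $1-\delta$.

*(Turning demonstrations into a simulator.)* Let $N\ge C\iota$ be an integer. Attach to each state $x$ an infinite list of independent draws from $P(x,\cdot)$. Generate the demonstrations by reading the next unused entry at each step. The data then reveal an initial segment of each list.

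The length of the segment at $x$ is a sum of $n$ independent variables in $[0,T]$, with total mean $nTq\,w(x)$. For $n\ge N/q$, Chernoff's bound puts it within $10\%$ of its mean with high probability.

We use two independent batches of $O(N/q)$ demonstrations. The first gives estimates $\hat w$ within $10\%$ of $w$, and an empirical kernel $\hat P$ computed from the first $NT$ entries of each list. If $N\ge C\iota(1+1/(T\Delta^2))$, then by Hoeffding's inequality $\hat P$ has the same greedy map as $P$. By consistency, this proves the first term of the minimum.

For the second term, take
$$N=\left\lceil C_2\,\iota\left(1+\frac{\log^2T}{\sqrt T\varepsilon^2}\right)\right\rceil,\qquad\xi=\sqrt{\frac\iota{N\sqrt T}},$$
where $C_2$ is chosen last. Then $\xi\log T\le\varepsilon/\sqrt{C_2}$.

Fix an input $i$ and condition on the first batch. We simulate runs of the killed chain from successive entries of the lists of the second batch, using independent coins for killing. We analyze this procedure on the infinite lists, where the runs are independent.

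There are at most four stages, and each visits every state $x$ at most $O(NTw(x))$ times in conditional expectation. By Lemma A.2, with high probability the procedure reads only revealed entries, provided that the constant in the batch size is large enough. The lists are reused for different inputs.

*(Direct simulation.)* Let $g=K(i,i)\le T$. By (1), a run from $i$ visits $x$ at most $gw(x)$ times in expectation. Its number of visits to $i$ is geometric with mean $gw(i)$. So $N$ runs, together with $\hat w(i)$, give an estimate $\hat g\in[g/2,2g]$ with high probability.

Make $\lceil NT/\hat g\rceil$ further runs from $i$, and let $\hat v_y$ be the fraction that are alive and at $y$ at time $T$. With $v_y=\lambda^TQ(i,y)$, Bernstein's inequality gives, with high probability,
$$|\hat v_y-v_y|\le C\big(\sqrt{v_y\zeta}+\zeta\big),\qquad\zeta:=\frac{\iota\hat g}{NT}.\tag{13}$$
Write $j^*=j^*(i)$. Since $\lambda^T\ge1/4$, we have $v_{j^*}-v_y\ge\varepsilon/4$ for all $y\ne j^*$.

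If $\hat g\le2C_1\sqrt T$, then $\zeta\lesssim\xi^2$, and the learner correctly outputs $\arg\max_y\hat v_y$. Otherwise (3) holds, and we continue.

*(The shortlist.)* Keep the edges with $\hat P(x,y)\ge\frac12\max_{y'}\hat P(x,y')$. Let $\mathcal Y$ be the set of endpoints of paths of length exactly $T$ from $i$ along kept edges.

For $x\in\mathcal C$, Lemma A.3 gives $NTp^*(x)\ge N$. So with high probability $|\hat P(x,y)-P(x,y)|\le p^*(x)/10$ for all $y$. Then the greedy edge from $x$ is kept, and every kept edge from $x$ is strong. Thus every element of $\mathcal Y$ ends a strong path of length $T$ from $i$. By consistency, $j^*\in\mathcal Y$.

Let $j\in\mathcal Y$ maximize $\hat w$, and put $\omega=w(j)$. Then $w(y)\le2\omega$ on $\mathcal Y$, so (8) and Lemma A.6 apply to every $y\in\mathcal Y$.

*(Estimating the multipliers and remainders.)* Simulate $M=\lceil NT\hat w(j)\rceil$ excursions from $j$, and $\lceil N\sqrt T\rceil$ runs from $i$ stopped at $j$. These stages meet the visit budget by (6) and (2), respectively.

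Let $\hat\Phi,\hat A_y,\hat B,\hat r_y$ be the resulting empirical quantities. Put
$$\hat\rho_y=\hat A_y(1),\qquad\hat E_y=\hat A_y-\hat\rho_y,\qquad\hat U=\frac1{1-\hat\Phi},\qquad\hat F_y=[z^T](\hat B\hat U\hat E_y)+\hat r_y.$$
We claim that, with high probability,
$$|\hat\rho_y-\rho_y|\lesssim\xi,\qquad|\hat F_y-F_y|\lesssim\xi\log T.\tag{14}$$

For each fixed $z$ with $|z|=1$, the following three bounds hold with high probability.

- By Hoeffding's inequality, $|\hat B-B|+|\hat r_y-r_y|\lesssim\xi$.
- Each summand of $\hat A_y$ is bounded in modulus by the number $Y$ of visits to $y$ in one excursion. We have $\mathbb EY\le2$. Given $Y\ge1$, it is geometric with mean $\bar Y\lesssim\omega\sqrt T$, by (2). So $\mathbb EY^r\le2\,r!\,\bar Y^{r-1}$, and Bernstein's inequality gives $|\hat A_y-A_y|\lesssim\sqrt{\bar Y\iota/M}+\bar Y\iota/M\lesssim\xi$.
- With $z^\infty:=0$, we have $\mathbb E|1-z^\ell|^2\le2\operatorname{Re}(1-\Phi)\le2/|U|$. Since $|U|\le T$ and $M\gtrsim NT$, Bernstein's inequality gives $|U||\hat\Phi-\Phi|\le C\sqrt{|U|\iota/M}\le1/2$. Hence $|\hat U|\le2|U|$ and $|\hat U-U|\lesssim|U|^{3/2}\sqrt{\iota/M}$.

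Work on the event that these bounds hold at $z=1$. This gives the first part of (14). It also gives $\hat\Phi(1)<1$, so $\hat U$ has summable coefficients, with $|\hat U|\le2T$ and $|\hat E_y|\lesssim1$ on the whole circle. It remains to bound $\int|\hat B\hat U\hat E_y-BUE_y|$.

At the points $z$ where the three bounds hold, the integrand is $O\big(\xi|U|+|E_y||U|^{3/2}\sqrt{\iota/M}\big)$. By Lemma A.6 and $M\asymp NT\omega$, these points contribute at most a constant times
$$\xi\int|U|+\sqrt{\frac\iota M}\left(\int|E_y|^2|U|^2\right)^{1/2}\left(\int|U|\right)^{1/2}\lesssim\xi\log T.$$
At the other points, the integrand is at most $CT^2\big(|\hat B-B|+|\hat E_y-E_y|+|\hat\Phi-\Phi|\big)$, which has second moment $O(T^4\xi^2)$. By Fubini and Cauchy–Schwarz, these points contribute $O(T^2e^{-A\iota/2}\xi)$ in expectation. By Markov's inequality, they contribute at most $\xi$ with high probability. This proves (14).

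*(The decision.)* Let $\bar v$ be the largest $v\in[0,1]$ with $|\hat v_j-v|\le C(\sqrt{v\zeta}+\zeta)$, where $C$ is the constant in (13). Then
$$0\le\bar v-v_j\lesssim\sqrt{v_j\zeta}+\zeta.$$
The learner outputs the $y\in\mathcal Y$ with the largest score $\hat\rho_y\bar v+\hat F_y$.

Fix $y\in\mathcal Y\setminus\{j^*\}$, and put $\varrho=\rho_y-\rho_{j^*}\le2$. By (8) and (14), the score of $j^*$ exceeds that of $y$ by at least
$$\varepsilon/4-\varrho(\bar v-v_j)-O(\xi\log T).\tag{15}$$
If $\varrho\le0$, this is positive for large $C_2$. If $\varrho>0$, then (8) and Lemma A.6 give
$$\varepsilon/4+\varrho v_j\le F_{j^*}-F_y\lesssim\Psi.$$
So $\varrho v_j\lesssim\Psi$ and $\varepsilon\lesssim\Psi$. Since $\Psi\zeta\asymp\xi^2\log^2T$, it follows that
$$\varrho(\bar v-v_j)\lesssim\sqrt{\Psi\zeta}+\frac{\Psi\zeta}\varepsilon\lesssim\frac\varepsilon{\sqrt{C_2}}.$$
Thus (15) is positive for large $C_2$ in this case too. The learner outputs $j^*(i)$ for every input $i$, using $O(N/q)$ demonstrations. ∎
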